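\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cN{{\mathcal N}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\title{Isoperimetric problem for uniform measure \\ on the simplex with $\ell_1$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We solve the isoperimetric problem for the uniform measure on the simplex $\{x\in\R_+^n: x_1+\ldots+x_n=1\}$ with the $\ell_1$-metric (equivalently, with the total variation distance). In every dimension, for every prescribed measure and for every $h>0$, one of the $n-1$ half-spaces $\{x_1+\ldots+x_k\le a\}$ has the smallest $h$-neighbourhood. The same holds for the boundary measure. The best $k$ is not the same for all sizes of the set. The proof combines a planar symmetrisation with an exchange argument for configurations of points on the line.
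\end{abstract}

\section{Introduction and main result}

Let $\sigma$ be a Borel probability measure on a metric space $(X,d)$. We write $A^h$ for the set of points at distance less than $h$ from a Borel set $A$, and
\[
\sigma^+(A):=\liminf_{h\to0+}\frac{\sigma(A^h)-\sigma(A)}{h}
\]
for the boundary measure of $A$. The isoperimetric problem asks for the least value of $\sigma^+(A)$ when $\sigma(A)$ is prescribed. Its stronger form asks the same about $\sigma(A^h)$, for each $h>0$.

The classical answers are caps on the sphere (L\'evy \cite{Lev}, Schmidt \cite{Sch}) and half-spaces in the Gauss space (Borell \cite{Bor}, Sudakov and Tsirelson \cite{ST}). For the $\ell_1$-metric, the problem was solved on the discrete cube by Harper \cite{Har}, on the integer lattice by Wang and Wang \cite{WW}, and on finite grids by Bollob\'as and Leader \cite{BL1}. Nakajima \cite{Nak} deduced the solution on the solid cube. All these $\ell_1$-spaces are products, and each has a nested family of extremal sets, which makes an induction on the dimension possible.

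Strzelecka \cite{Str} solved the problem for the exponential measure on $\R_+^2$ with the $\ell_1$-metric. Her argument rearranges a set inside each of the sections
\[
S_t:=\{x\in\R_+^n:\ x_1+\ldots+x_n=t\},
\]
and rests on a comparison of two such sections. She pointed out why this breaks down for $n>2$. A subset of $S_t$ should be a simplex placed at a vertex in order to spread little towards higher sections, but the complement of such a simplex in order to spread little towards lower ones.

This leads to the isoperimetric problem for the sections themselves. The simplex $S_1$ is the space of probability distributions on $n$ points, and
\[
d(x,y):=\tfrac12\|x-y\|_1
\]
is the total variation distance. Estimates up to universal constants are known for this space and its close relatives. See Arias-de-Reyna and Villa \cite{AV} for concentration on the $\ell_1$-ball, and Sodin \cite{Sod} and Barthe and Wolff \cite{BW} for the Euclidean metric on the $\ell_1$-ball and on the simplex. A discrete counterpart is the family of all subsets of $\{1,\ldots,n\}$ of a fixed size. There Bollob\'as and Leader \cite{BL3} conjectured that the extremal families are essentially those of the form $\{x: |x\cap\{1,\ldots,k\}|\ge l\}$, and Christofides, Ellis and Keevash \cite{CEK} proved an approximate inequality.

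In this note we give the exact solution on the simplex. Throughout, $n\ge2$, $m:=n-1$, $\sigma_t$ is the uniform probability measure on $S_t$, and $\sigma:=\sigma_1$. Under $\sigma$ the partial sums $x_1+\ldots+x_k$, $1\le k\le m$, are the order statistics of $m$ independent uniform points of $[0,1]$. Their distribution functions are
\[
F_k(a):=\sum_{j=k}^m\binom mj a^j(1-a)^{m-j},\qquad 0\le a\le1,
\]
and we put $F_k(a):=1$ for $a>1$.

\begin{defi}
For a Borel set $A\subset S_1$ with $0<\sigma(A)<1$ and for $1\le k\le n-1$ let
\[
H_{A,k}:=\{x\in S_1:\ x_1+\ldots+x_k\le a_k\},\qquad\text{where } a_k:=F_k^{-1}(\sigma(A)).
\]
\end{defi}

Thus $H_{A,k}$ is a half-space of the same measure as $A$. Its $h$-neighbourhood in the metric $d$ is $\{x_1+\ldots+x_k<a_k+h\}$. Our main result says that no set does better than all of these half-spaces.

\begin{thm}\label{main}
Let $A\subset S_1$ be a Borel set with $0<\sigma(A)<1$. Then for every $h>0$
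\begin{equation}\label{isoper_h}
\sigma(A^h)\ge\min_{1\le k\le n-1}\sigma(H_{A,k}^h)=\min_{1\le k\le n-1}F_k(a_k+h).
\end{equation}
Consequently,
\begin{equation}\label{isoper}
\sigma^+(A)\ge\min_{1\le k\le n-1}\sigma^+(H_{A,k})=\min_{1\le k\le n-1}F_k'(a_k).
\end{equation}
\end{thm}

Two explicit consequences are an analogue of L\'evy's concentration inequality and, for even $n$, the exact Cheeger constant.

\begin{cor}\label{cor_main}
Let $A\subset S_1$ be a Borel set.
\begin{enumerate}
\item[(i)] If $\sigma(A)\ge\frac12$, then $1-\sigma(A^h)\le\frac12e^{-2(n-1)h^2}$ for every $h>0$.
\item[(ii)] If $n$ is even, then
\[
\sigma^+(A)\ge\frac{n}{2^{n-1}}\binom{n}{n/2}\min\{\sigma(A),1-\sigma(A)\},
\]
with equality for $A=\{x_1+\ldots+x_{n/2}\le\frac12\}$.
\end{enumerate}
\end{cor}

The minimum over $k$ cannot be avoided. For fixed $n$ and $\sigma(A)\to0$ the number $F_k'(a_k)$ is of order $\sigma(A)^{1-1/k}$. Hence for small sets the minimum in \eqref{isoper} is attained at $k=n-1$, that is, by a simplex placed at a vertex. By symmetry, for sets of measure close to $1$ it is attained at $k=1$. For $\sigma(A)=\frac12$ and even $n$ it is attained at $k=n/2$. So the extremal half-spaces do not form a nested family. We do not give a closed formula for the best $k$ in general, and we do not discuss uniqueness of extremal sets.

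We deduce Theorem \ref{main} from a sharp comparison of two arbitrary sections. Note that $\|x-y\|_1=s+t-2\sum_i\min\{x_i,y_i\}$ for $x\in S_s$ and $y\in S_t$. Thus condition \eqref{overlap} below is a lower bound on the $\ell_1$-distance between $A$ and $B$.

\begin{thm}\label{two}
Let $0<c<\min\{s,t\}$. Let $A\subset S_s$ and $B\subset S_t$ be Borel sets of positive measure such that
\begin{equation}\label{overlap}
\sum_{i=1}^n\min\{x_i,y_i\}\le c\qquad\text{for all }x\in A,\ y\in B.
\end{equation}
Then there exist $1\le k\le n-1$ and $0\le a\le c$ such that
\[
\sigma_s(A)\le\sigma_s(\{x_1+\ldots+x_k\le a\})\quad\text{and}\quad
\sigma_t(B)\le\sigma_t(\{y_{k+1}+\ldots+y_n\le c-a\}).
\]
\end{thm}

The two half-spaces in the conclusion also satisfy \eqref{overlap}. The two competing shapes noticed in \cite{Str} are the cases $k=n-1$ and $k=1$.

The proof has three steps. First, a planar symmetrisation makes the sets monotone in the partial sums (Lemmas \ref{lem_plane} and \ref{lem_down}). This step is the symmetrisation of \cite{Str}, used in the manner of combinatorial compressions. Next we show that some extremal set compares each partial sum with a single threshold (Lemma \ref{lem_orth}). Concavity is used here in the same spirit as in \cite{BL2} and \cite{Bob}. Finally, we regard the partial sums as a configuration of points on the line, and exclude the presence of two different thresholds (Lemmas \ref{lem_cond} and \ref{lem_exch}). To do so we remove a layer of the set at the lowest threshold and add a layer at the highest one. This exchange is inspired by the generating set method of Ahlswede and Khachatrian \cite{AK}.

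\section{Proof of Theorems \ref{main} and \ref{two}}

Fix $0<c<\min\{s,t\}$ and put
\[
I:=[0,s],\qquad I':=[c-t,c],\qquad W:=\{u\in\R^m:\ u_1\le\ldots\le u_m\}.
\]
We identify $x\in S_s$ with $u\in W\cap I^m$, and $y\in S_t$ with $z\in W\cap (I')^m$, by means of
\[
u_k=x_1+\ldots+x_k,\qquad z_k=c-t+y_1+\ldots+y_k=c-(y_{k+1}+\ldots+y_n).
\]
Let $\mu$ and $\nu$ be the restrictions of the Lebesgue measure to $W\cap I^m$ and $W\cap(I')^m$ respectively. They are constant multiples of $\sigma_s$ and $\sigma_t$.

Inequalities between vectors are understood coordinatewise. A Borel set $D\subset\R^m$ is a \emph{down-set} if $u'\le u\in D$ implies $u'\in D$. The interior of a down-set is a down-set. The boundary of a down-set is null, since it meets each line parallel to $(1,\ldots,1)$ at most once.

We start with a version for two sets of the symmetrisation lemma of \cite{Str}. By $|\cdot|$ we denote the Lebesgue measure.

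\begin{lem}\label{lem_plane}
Let $K_1\subset[0,p]$ and $K_2\subset[0,q]$ be non-empty compact sets, and let $\omega(\xi,\eta):=\min\{\xi,\eta\}+\min\{p-\xi,q-\eta\}$. Then
\[
\max_{[0,|K_1|]\times[q-|K_2|,q]}\omega\ \le\ \max_{K_1\times K_2}\omega .
\]
\end{lem}

\begin{proof}
The left-hand side is at most $\min\{p,q,|K_1|+|K_2|\}$. So it suffices to show that $|K_1|+|K_2|\le b$ whenever $\max_{K_1\times K_2}\omega<b<\min\{p,q\}$. Put
\begin{align*}
K_1'&:=\{\zeta\in[0,b]:\ K_1\cap[\zeta,\zeta+p-b]\ne\emptyset\},\\
K_2'&:=\{\zeta\in[0,b]:\ K_2\cap[\zeta,\zeta+q-b]\ne\emptyset\}.
\end{align*}
These sets are compact and non-empty. They are disjoint, because a common point would give $\omega\ge b$ somewhere on $K_1\times K_2$.

Take $\zeta\in K_2'$. Then $K_1$ misses $[\zeta,\zeta+p-b]$. The set $K_1'$ contains the part of $K_1$ lying to the left of this interval. It also contains the translate by $-(p-b)$ of the part lying to the right. These two subsets are disjoint, so $|K_1'|\ge|K_1|$. Likewise $|K_2'|\ge|K_2|$, and hence $|K_1|+|K_2|\le b$.
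\end{proof}

\begin{lem}\label{lem_down}
For $A$ and $B$ as in Theorem \ref{two} there is a down-set $D$ such that $\mu(D)\ge\mu(A)$ and $\nu(\R^m\setminus D)\ge\nu(B)$.
\end{lem}

\begin{proof}
Consider all pairs of compact subsets of $S_s$ and $S_t$ which satisfy \eqref{overlap} and have measures at least $\mu(A)$ and $\nu(B)$. The closures of $A$ and $B$ form such a pair. Every finite Borel measure is upper semicontinuous on compact sets with respect to the Hausdorff metric. Hence this family is compact, and we may assume that $(A,B)$ belongs to it and maximises $\int_A\sum_{k}(s-u_k)\,d\mu$.

Fix $k\le m$. Cut both simplices into segments by fixing all coordinates except those with indices $k$ and $k+1$. Along such a segment only $u_k$ (respectively $z_k$) varies. Replace each non-empty section of $A$ by the initial interval of the same length, and each non-empty section of $B$ by the final interval of the same length. The new sets have the same measures. They are compact, since the length of a section is upper semicontinuous, and they satisfy \eqref{overlap} by Lemma \ref{lem_plane}. By maximality, almost every section of $A$ is already an initial interval, up to a null set.

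Thus all distributional partial derivatives of $\ind_A$ are non-positive on the interior $\Omega$ of $W\cap I^m$. Let $A'\subset A$ be the set of density points of $A$ lying in $\Omega$. Suppose that $u\in A'$, $u'\in\Omega$ and $u'\le u$. As $\Omega$ is convex, a small ball around $u'$ contains at least as much of $A$ as the ball of the same radius around $u$. So $u'\in A'$. Define the open down-set
\[
D:=\{u'\in\R^m:\ \text{there is }u\in A'\text{ with }u'_k<u_k\text{ for all }k\}.
\]
Each point of $A'$ is a density point of $A'$, so it belongs to $D$. Hence $\mu(D)\ge\mu(A)$. Moreover $D\cap\Omega\subset A$, and since $D$ is open and $A$ is closed, $D\cap W\cap I^m\subset A$.

It remains to show that $D\cap B=\emptyset$. Suppose that $z\in D$ corresponds to $y\in B$, and put $z_0:=c-t<0$. The points of $A'$ have positive coordinates. So for small $\eps>0$ the vector with coordinates $u_k:=(z_k+\eps)_+$ lies in $D\cap W\cap I^m$, and corresponds to some $x\in A$. For $k\le m$ we have $x_k=(z_k+\eps)_+-(z_{k-1}+\eps)_+\le y_k$. Therefore
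\[
\sum_{i=1}^n\min\{x_i,y_i\}=u_m+\min\{s-u_m,c-z_m\}\ge\min\{s,c+\eps\}>c,
\]
which contradicts \eqref{overlap}.
\end{proof}

We are left with an extremal problem for down-sets.

\begin{defi}
For $0<v<\mu(\R^m)$ let
\[
R(v):=\inf\{\nu(D):\ D\text{ is a down-set},\ \mu(D)\ge v\}.
\]
\end{defi}

The next lemma shows that this infimum is attained by a union of orthants with a common vertex.

\begin{lem}\label{lem_orth}
For every $0<v<\mu(\R^m)$ there is a down-set $D$ with $\mu(D)\ge v$ and $\nu(D)=R(v)$ such that
\begin{equation}\label{orth}
\ind_D(u)=\chi\big(\ind_{\{u_1\le b_1\}},\ldots,\ind_{\{u_m\le b_m\}}\big)
\end{equation}
for some $b_1,\ldots,b_m\in[-\infty,\infty]$ and some non-decreasing $\chi:\{0,1\}^m\to\{0,1\}$.
\end{lem}

\begin{proof}
We first smooth the two measures. For $M\ge1$ let $g(\xi):=1/(1+e^{-M\xi})$. This function is log-concave and $0<(\log g)'<M$. Put
\begin{align*}
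\rho(u)&:=g(u_1)\,g(s-u_m)\prod_{k=2}^mg(u_k-u_{k-1}),\\
\psi(u)&:=\frac{g(u_1+t-c)}{g(u_1)}\cdot\frac{g(c-u_m)}{g(s-u_m)}+\frac1M\sum_{k=1}^mg(-u_k).
\end{align*}
Then $|\partial_k\log\rho|\le M$, and $\partial_j\partial_k\log\rho\ge0$ for $j\ne k$. Since $c<\min\{s,t\}$, the function $\psi$ is bounded and strictly decreasing in each coordinate.

Let $\mu_M$ and $\nu_M$ have densities $\rho$ and $\psi\rho$. We have $g(\xi)\le\min\{1,e^\xi\}$, and $\prod_i\min\{1,e^{x_i}\}=e^{(\sum_ix_i-\|x\|_1)/2}$ is integrable on each hyperplane $\{\sum_ix_i=\mathrm{const}\}$. By dominated convergence, the total variation norms of $\mu_M-\mu$ and $\nu_M-\nu$ are bounded by numbers $\delta_M$ which tend to $0$ as $M\to\infty$.

Indicators of down-sets have variation at most $1$ on each line parallel to a coordinate axis. Hence every sequence of them has a subsequence converging almost everywhere. The lower limit of a sequence of down-sets is a down-set. So there is an open down-set $D_M$ which minimises $\nu_M$ among all down-sets of $\mu_M$-measure at least $v-\delta_M$. We claim that it has the form \eqref{orth}, up to a null set.

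Fix $k$ and write $u=(\xi,\hat u)$, where $\xi=u_k$. Then $D_M=\{\xi<\theta(\hat u)\}$ for a non-increasing Borel function $\theta$ with values in $[-\infty,\infty]$. Suppose that $\theta$ is not almost everywhere constant on $U:=\{|\theta|<\infty\}$. The measure $\rho(\theta(\hat u),\hat u)\,d\hat u$ on $U$ is finite, because $\sup_\xi\rho\le M\int\rho\,d\xi$. The support of its image under $\theta$ contains at least two points. Hence there is a smooth compactly supported $\varphi:\R\to\R$ such that $\varphi\circ\theta\ne0$ on a set of positive measure and
\begin{equation}\label{meanzero}
\int_U\varphi(\theta(\hat u))\,\rho(\theta(\hat u),\hat u)\,d\hat u=0 .
\end{equation}
For small $|\eps|$ define $T_\eps(\xi,\hat u)$ by
\begin{equation}\label{defT}
\int_\xi^{T_\eps(\xi,\hat u)}\frac{\rho(\zeta,\hat u)}{\rho(\xi,\hat u)}\,d\zeta=\eps\varphi(\xi).
\end{equation}
This is possible since the integrand is at least $e^{-M|\zeta-\xi|}$. Differentiation gives
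\[
\rho(T_\eps,\hat u)\,\partial_\xi T_\eps=\rho(\xi,\hat u)\big(1+\eps\varphi'(\xi)+\eps\varphi(\xi)\,\partial_k\log\rho(\xi,\hat u)\big),
\]
so $T_\eps$ is increasing in $\xi$ when $|\eps|$ is small. The integrand in \eqref{defT} is non-decreasing in $\hat u$ for $\zeta>\xi$ and non-increasing in $\hat u$ for $\zeta<\xi$. So the oriented integral with fixed limits is non-decreasing in $\hat u$, and therefore $T_\eps$ is non-increasing in $\hat u$.

It follows that replacing $\theta(\hat u)$ by $T_\eps(\theta(\hat u),\hat u)$ on $U$ gives a down-set $D_{M,\eps}$. By \eqref{meanzero} and \eqref{defT}, $\mu_M(D_{M,\eps})=\mu_M(D_M)$. Let $\eps\neq0$. On each line with $\varphi(\theta(\hat u))\ne0$, one of the sets $D_{M,\pm\eps}$ gains an interval above $\theta(\hat u)$, and the other loses an interval below $\theta(\hat u)$ of the same $\rho$-mass. As $\psi$ is strictly decreasing,
\[
\nu_M(D_{M,\eps})+\nu_M(D_{M,-\eps})<2\nu_M(D_M),
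\]
which contradicts minimality.

So for each $k$ there is $b_k\in\R$ such that $\theta\in\{-\infty,b_k,\infty\}$ almost everywhere. All distributional partial derivatives of $\ind_{D_M}$ then vanish on each open orthant with vertex $(b_1,\ldots,b_m)$. Thus $\ind_{D_M}$ is almost everywhere constant on each of them. Since $D_M$ is a down-set, the claim follows.

Finally, $\mu(D_M)\ge v-2\delta_M$ and $\nu(D_M)\le R(v)+2\delta_M$. Choose a sequence $M\to\infty$ along which $\chi$ is fixed and each $b_k$ converges in $[-\infty,\infty]$. The limiting set has the required properties.
\end{proof}

From now on only points of $W$ matter, and we regard them as configurations of $m$ points on the line. The trace of a down-set on $W$ will be called a \emph{lower set}. Sorting the coordinates preserves the order of vectors, so every Borel subset of $W$ with a non-increasing indicator is a lower set. Let
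\[
C(\tau):=\sum_{k=1}^m\ind_{\{u_k\le\tau\}}
\]
be the number of points in $(-\infty,\tau]$. It is a non-increasing function of $u$.

Fix $v$ and take the set given by Lemma \ref{lem_orth}. If $b_k\le0$, we replace $\ind_{\{u_k\le b_k\}}$ by $0$ in \eqref{orth}. This preserves $\mu(D)$ and does not increase $\nu(D)$. If $b_k\ge c$, we replace it by $1$. This preserves $\nu(D)$ and does not decrease $\mu(D)$. On $W$ the condition $u_k\le b_k$ means that $C(b_k)\ge k$. Thus we obtain a lower set $D$ with $\mu(D)\ge v$ and $\nu(D)=R(v)$, whose indicator is a non-decreasing function of
\begin{equation}\label{counts}
C(\tau_1),\ldots,C(\tau_r),\qquad\text{where }0<\tau_1<\ldots<\tau_r<c .
\end{equation}
We take $r\ge0$ as small as possible for this set $D$. Our goal is to show that $r\le1$ if $R$ is differentiable at $v$. \emph{Until the end of the proof of Lemma \ref{lem_exch} we suppose that $r\ge2$.}

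The thresholds cut the line into intervals $J_0=(-\infty,\tau_1]$, $J_1=(\tau_1,\tau_2]$, \ldots, $J_r=(\tau_r,\infty)$. The lengths $p_i:=|J_i\cap I|$ and $q_i:=|J_i\cap I'|$ are positive, and
\[
\kappa:=\frac{q_0}{p_0}>1,\qquad \gamma:=\frac{q_r}{p_r}<1,\qquad q_i=p_i\quad\text{for }0<i<r.
\]
Let $\cN_l$ be the set of vectors $N=(N_0,\ldots,N_r)\in\Z_+^{r+1}$ with sum $l$, and let $e_0,\ldots,e_r$ be the unit vectors. A configuration has \emph{type} $N$ if it has $N_i$ points in $J_i$ for each $i$. Put
\[
[p]^N:=\prod_{i=0}^r\frac{p_i^{N_i}}{N_i!},\qquad [q]^N:=\prod_{i=0}^r\frac{q_i^{N_i}}{N_i!}=\kappa^{N_0}\gamma^{N_r}[p]^N .
\]
For $N\in\cN_m$ these are the measures $\mu$ and $\nu$ of the set of configurations of type $N$. The indicator of $D$ is a function $f$ of the type. For $1\le i\le r$ and $N\in\cN_{m-1}$ let
\[
d_if(N):=f(N+e_{i-1})-f(N+e_i)\in\{0,1\}.
\]
By the minimality of $r$, none of the functions $d_if$ vanishes identically. In particular, a small decrease of $\tau_1$ strictly decreases $\nu(D)$, and so $\mu(D)=v$.

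We will build competitors by substituting, for the counts \eqref{counts}, other non-increasing functions of $u$ which still form a non-decreasing sequence in $\{0,\ldots,m\}$. Every such substitution gives a lower set. Small perturbations of this kind yield the following necessary conditions.

\begin{lem}\label{lem_cond}
Assume that $\lambda:=R'(v)$ exists, and put $w(N):=[q]^N-\lambda[p]^N$. Then $\lambda>0$, and for every $j\ge0$
\begin{align}
\sum_{N\in\cN_{m-1},\,N_r=j}d_rf(N)\,w(N)&=0, &
\sum_{N\in\cN_{m-1},\,N_0=j}d_1f(N)\,w(N)&=0, \label{first}\\
\sum_{N\in\cN_{m-2},\,N_r=j}d_rf(N+e_1)\,w(N)&\le0, &
\sum_{N\in\cN_{m-2},\,N_0=j}d_1f(N+e_{r-1})\,w(N)&\ge0. \label{second}
\end{align}
\end{lem}

\begin{proof}
Let $L:=\nu-\lambda\mu$. Every lower set $D'$ with $\mu(D')$ close to $v$ satisfies $\nu(D')\ge R(\mu(D'))$, with equality for $D$. Hence
\begin{equation}\label{lagr}
L(D')-L(D)\ge-o\big(|\mu(D')-v|\big).
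\end{equation}

We first prove the two conditions on the left. We may assume that $j\le m-1$. Let $l:=m-j$. For small $|\eps|$ let $E_\eps$ be obtained from $D$ by changing the single summand $\ind_{\{u_l\le\tau_r\}}$ of $C(\tau_r)$ to $\ind_{\{u_l\le\tau_r+\eps\}}$. This affects only configurations in which $u_l$ lies between $\tau_r$ and $\tau_r+\eps$. Outside a set of measure $O(\eps^2)$ no other point lies there, and then the other points have a type $N\in\cN_{m-1}$ with $N_r=j$. Therefore
\[
L(E_\eps)-L(D)=\eps\sum_{N\in\cN_{m-1},\,N_r=j}d_rf(N)\,w(N)+O(\eps^2).
\]
Using \eqref{lagr} with both signs of $\eps$ we get the first equality in \eqref{first}. Since $d_rf$ does not vanish identically, this equality implies $\lambda>0$.

To prove the first inequality in \eqref{second} we may assume that $j\le m-2$. In the next two paragraphs all sums run over $N\in\cN_{m-2}$ with $N_r=j$. Put
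\[
\Lambda_i:=\sum d_rf(N+e_i)\,w(N).
\]
We will show that $\Lambda_1\le\ldots\le\Lambda_{r-1}\le0$.

Let $2\le i\le r-1$, and let $G_\eps$ be obtained from $D$ by substituting $C(\tau_i+\eps)$ for $C(\tau_i)$. Write $f_{ab}:=f(N+e_{i-1+a}+e_{r-1+b})$ for $a,b\in\{0,1\}$. For $\eps>0$ the lower set $E_\eps\cap G_\eps$ contains $D$. Every configuration in their difference has $u_l\in(\tau_r,\tau_r+\eps]$ and has a point in $(\tau_i,\tau_i+\eps]$. Outside a set of measure $O(\eps^3)$ there are no further points in these two intervals. So the difference has measure $O(\eps^2)$, and
\[
L(E_\eps\cap G_\eps)-L(D)=\eps^2\sum\big(\min\{f_{01},f_{10}\}-f_{11}\big)w(N)+O(\eps^3).
\]
In the same way, for the lower set $E_{-\eps}\cup G_{-\eps}\subset D$,
\[
L(E_{-\eps}\cup G_{-\eps})-L(D)=\eps^2\sum\big(\max\{f_{01},f_{10}\}-f_{00}\big)w(N)+O(\eps^3).
\]
Both sums are non-negative by \eqref{lagr}. Adding them we obtain
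\[
\Lambda_i-\Lambda_{i-1}=\sum(f_{01}+f_{10}-f_{00}-f_{11})\,w(N)\ge0 .
\]

Now define $E'_\eps$ like $E_\eps$, but with $u_{l-1}$ in place of $u_l$. A configuration in $D\setminus(E_{-\eps}\cup E'_{-\eps})$ has both $u_{l-1}$ and $u_l$ in $(\tau_r-\eps,\tau_r]$. For configurations with this property, each of the two modifications lowers $C(\tau_r)$ by one. Hence
\[
L(E_{-\eps}\cup E'_{-\eps})-L(D)=-\frac{\eps^2}{2}\Lambda_{r-1}+O(\eps^3),
\]
and \eqref{lagr} gives $\Lambda_{r-1}\le0$.

For the conditions on the right, let $E_\eps$ and $E'_\eps$ be obtained by moving $\tau_1$ to $\tau_1+\eps$ in the summand of $C(\tau_1)$ which corresponds to $u_{j+1}$ and to $u_{j+2}$ respectively. The sets $E_\eps$ give the second equality in \eqref{first}. Let $\Lambda_i':=\sum d_1f(N+e_i)w(N)$, where the sum now runs over $N\in\cN_{m-2}$ with $N_0=j$. Exactly as above, the sets $E_\eps\cap G_\eps$ and $E_{-\eps}\cup G_{-\eps}$ give $\Lambda'_i\ge\Lambda'_{i-1}$ for $2\le i\le r-1$. Finally, $L(E_\eps\cap E'_\eps)-L(D)=\frac{\eps^2}2\Lambda_1'+O(\eps^3)$, so $0\le\Lambda_1'\le\Lambda'_{r-1}$.
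\end{proof}

We now make a large change of $D$, whose effect can be computed exactly. We will use the fact that a non-constant polynomial $\Phi$ with non-negative coefficients satisfies
\begin{equation}\label{poly}
\frac{\Phi(\eta)}{\Phi(\xi)}\le\frac{\eta\,\Phi'(\eta)}{\xi\,\Phi'(\xi)}\qquad\text{for }0<\xi<\eta .
\end{equation}
Indeed, the function $\zeta\mapsto\log\Phi(e^\zeta)$ is convex, so $\xi\Phi'(\xi)/\Phi(\xi)$ is non-decreasing.

\begin{lem}\label{lem_exch}
If $r\ge2$, then $R$ is not differentiable at $v$.
\end{lem}

\begin{proof}
Suppose that $\lambda=R'(v)$ exists. For $0\le\alpha\le q_0$ and $0\le\beta\le p_r$ let $D_{\alpha,\beta}$ be the lower set obtained from $D$ by substituting
\[
\max\{C(\tau_1)-1,\,C(\tau_1-\alpha)\}\ \text{ for }C(\tau_1),\qquad
\min\{C(\tau_r)+1,\,C(\tau_r+\beta)\}\ \text{ for }C(\tau_r).
\]
In other words, we modify a configuration before testing whether it lies in $D$. If it has a point in $(\tau_1-\alpha,\tau_1]$, we move one point from $J_0$ to $J_1$. If it has a point in $(\tau_r,\tau_r+\beta]$, we move one point from $J_r$ to $J_{r-1}$. These operations do not interfere, because $r\ge2$. We have $D_{0,0}=D$. The sets $D_{\alpha,\beta}$ decrease in $\alpha$ and increase in $\beta$, and their measures are continuous in $(\alpha,\beta)$.

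{\bf Case 1.} Assume $\mu(D_{q_0,p_r})\ge v$. Up to a set which is null for $\mu$ and $\nu$, the difference $D\setminus D_{q_0,0}$ consists of the types $N+e_0$ with $d_1f(N)=1$. We have $[p]^{N+e_0}=\frac{p_0}{N_0+1}[p]^N$, and similarly for $q$. So the second equality in \eqref{first} gives
\begin{equation}\label{layer1}
\nu(D\setminus D_{q_0,0})=\lambda\kappa\,\mu(D\setminus D_{q_0,0})>0 .
\end{equation}
We claim that the lost measure can be regained at no higher rate, that is,
\begin{equation}\label{regain1}
\nu(D_{q_0,\beta}\setminus D_{q_0,0})\le\lambda\kappa\,\mu(D_{q_0,\beta}\setminus D_{q_0,0})\qquad\text{for }0\le\beta\le p_r .
\end{equation}

The indicator of $D_{q_0,0}$ is, almost everywhere for $\mu$ and $\nu$, the function $f_-$ of the type given by $f_-(N)=f(N-e_0+e_1)$ if $N_0\ge1$, and $f_-(N)=f(N)$ if $N_0=0$. The set in \eqref{regain1} consists of the configurations which have a point in $(\tau_r,\tau_r+\beta]$ and have a type $N+e_r$ with $d_rf_-(N)=1$. Define polynomials with non-negative coefficients by
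\[
\Phi_j(\xi):=\sum_{N\in\cN_{m-1},\,N_r=j}d_rf_-(N)\,\frac{\xi^{N_0}}{N_0!}\prod_{i=1}^{r-1}\frac{p_i^{N_i}}{N_i!}.
\]
Integrating over the position $\tau_r+\zeta$ of the lowest point in $J_r$ we get
\begin{align*}
\mu(D_{q_0,\beta}\setminus D_{q_0,0})&=\sum_j\Phi_j(p_0)\int_0^\beta\frac{(p_r-\zeta)^j}{j!}\,d\zeta,\\
\nu(D_{q_0,\beta}\setminus D_{q_0,0})&=\sum_j\Phi_j(q_0)\int_0^{\min\{\beta,q_r\}}\frac{(q_r-\zeta)^j}{j!}\,d\zeta .
\end{align*}
Since $q_r-\zeta\le\gamma(p_r-\zeta)$, inequality \eqref{regain1} will follow from
\begin{equation}\label{key1}
\gamma^j\Phi_j(q_0)\le\lambda\kappa\,\Phi_j(p_0).
\end{equation}

Observe that $d_rf_-(N+e_0)=d_rf(N+e_1)$ for $N\in\cN_{m-2}$. Hence
\[
\Phi_j'(\xi)=\sum_{N\in\cN_{m-2},\,N_r=j}d_rf(N+e_1)\,\frac{\xi^{N_0}}{N_0!}\prod_{i=1}^{r-1}\frac{p_i^{N_i}}{N_i!},
\]
and the first inequality in \eqref{second} says precisely that $\gamma^j\Phi_j'(q_0)\le\lambda\Phi_j'(p_0)$. If $\Phi_j$ is not constant, this and \eqref{poly} give \eqref{key1}. If $\Phi_j=0$, then \eqref{key1} is trivial. If $\Phi_j$ is a positive constant, then $d_rf(N)=d_rf_-(N)=1$ for some $N$ with $N_0=0$ and $N_r=j$. As $[q]^N\ge\gamma^j[p]^N$ for all $N$ with $N_r=j$, the first equality in \eqref{first} then forces $\lambda\ge\gamma^j$, and \eqref{key1} holds again.

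By \eqref{layer1} and \eqref{regain1},
\[
\nu(D_{q_0,\beta})\le R(v)+\lambda\kappa\big(\mu(D_{q_0,\beta})-v\big).
\]
The measure $\mu(D_{q_0,\beta})$ is less than $v$ for $\beta=0$ and at least $v$ for $\beta=p_r$. So $R(v-\delta)\le R(v)-\lambda\kappa\delta$ for all small $\delta>0$. Thus $\lambda\ge\lambda\kappa$, which is impossible since $\lambda>0$ and $\kappa>1$.

{\bf Case 2.} Assume $\mu(D_{q_0,p_r})<v$. Now we perform the operations in the opposite order. Up to a null set, $D_{0,p_r}\setminus D$ consists of the types $N+e_r$ with $d_rf(N)=1$. So the first equality in \eqref{first} gives
\begin{equation}\label{layer2}
\nu(D_{0,p_r}\setminus D)=\lambda\gamma\,\mu(D_{0,p_r}\setminus D)>0 .
\end{equation}
Let $f_+(N)=f(N-e_r+e_{r-1})$ if $N_r\ge1$, and $f_+(N)=f(N)$ if $N_r=0$. Put
\[
\Psi_j(\xi):=\sum_{N\in\cN_{m-1},\,N_0=j}d_1f_+(N)\,\frac{\xi^{N_r}}{N_r!}\prod_{i=1}^{r-1}\frac{p_i^{N_i}}{N_i!}.
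\]
Integrating over the position of the highest point in $J_0$ we get
\begin{align*}
\mu(D_{0,p_r}\setminus D_{\alpha,p_r})&=\sum_j\Psi_j(p_r)\int_0^{\min\{\alpha,p_0\}}\frac{(p_0-\zeta)^j}{j!}\,d\zeta,\\
\nu(D_{0,p_r}\setminus D_{\alpha,p_r})&=\sum_j\Psi_j(q_r)\int_0^{\alpha}\frac{(q_0-\zeta)^j}{j!}\,d\zeta .
\end{align*}

Since $d_1f_+(N+e_r)=d_1f(N+e_{r-1})$, the second inequality in \eqref{second} reads $\kappa^j\Psi_j'(q_r)\ge\lambda\Psi_j'(p_r)$. For non-constant $\Psi_j$ we deduce from \eqref{poly} that
\[
\kappa^j\Psi_j(q_r)\ge\lambda\gamma\,\Psi_j(p_r).
\]
This is trivial if $\Psi_j=0$. It also holds if $\Psi_j$ is a positive constant. Indeed, then $d_1f(N)=1$ for some $N$ with $N_0=j$, and the second equality in \eqref{first} forces $\lambda\le\kappa^j$. As $q_0-\zeta\ge\kappa(p_0-\zeta)$, we conclude that
\[
\nu(D_{0,p_r}\setminus D_{\alpha,p_r})\ge\lambda\gamma\,\mu(D_{0,p_r}\setminus D_{\alpha,p_r}).
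\]
Together with \eqref{layer2} this yields
\[
\nu(D_{\alpha,p_r})\le R(v)+\lambda\gamma\big(\mu(D_{\alpha,p_r})-v\big).
\]
The measure $\mu(D_{\alpha,p_r})$ is greater than $v$ for $\alpha=0$ and less than $v$ for $\alpha=q_0$. So $R(v+\delta)\le R(v)+\lambda\gamma\delta$ for all small $\delta>0$. Thus $\lambda\le\lambda\gamma$, which is impossible since $\lambda>0$ and $\gamma<1$.
\end{proof}

The main results now follow quickly.

\begin{proof}[Proof of Theorem \ref{two}]
By Lemma \ref{lem_down},
\[
R(v)\le\nu(\R^m)-\nu(B)<\nu(\R^m)\qquad\text{for }0<v<\mu(A).
\]
The function $R$ is non-decreasing, so it is differentiable almost everywhere. Let $v<\mu(A)$ be a point of differentiability, and let $D$ be the extremal set described by the counts \eqref{counts}. By Lemma \ref{lem_exch} we have $r\le1$. Since $\mu(D)>0$ and $\nu(D)<\nu(\R^m)$, the set $D$ is neither empty nor equal to $W$. Hence $D=\{u\in W:u_k\le a\}$ for some $1\le k\le m$ and $0<a<c$, and
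\[
\mu(\{u_k\le a\})\ge v,\qquad\nu(\{z_k\ge a\})\ge\nu(B).
\]
Let $v$ tend to $\mu(A)$ along a sequence for which $k$ is fixed and $a$ converges. In the limit we obtain the assertion, because $u_k=x_1+\ldots+x_k$ and $z_k=c-(y_{k+1}+\ldots+y_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $B:=S_1\setminus A^h$. We may assume that $\sigma(B)>0$. The set $A$ contains a point with positive coordinates, which is at distance less than $1$ from every point of $S_1$. So $h<1$. Since $d(x,y)=1-\sum_i\min\{x_i,y_i\}$, Theorem \ref{two} applies with $s=t=1$ and $c=1-h$. It gives $k$ and $a$ such that $\sigma(A)\le F_k(a)$ and $\sigma(B)\le1-F_k(a+h)$. Hence $a\ge a_k$ and $\sigma(A^h)\ge F_k(a_k+h)$, which proves \eqref{isoper_h}. Subtracting $\sigma(A)$, dividing by $h$ and letting $h\to0$ we get \eqref{isoper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
Fix $k$ and let $a:=F_k^{-1}(\frac12)$.

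(i) By \eqref{isoper_h} it suffices to show that $1-F_k(a+h)\le\frac12e^{-2mh^2}$ when $a+h<1$. If the mean of a binomial distribution is an integer, then it is also a median \cite{JS}. Hence $F_k(\frac{k-1}m)\le\frac12$, that is, $k-1\le ma$. So for $j\le k-1$
\[
\frac{(a+h)^j(1-a-h)^{m-j}}{a^j(1-a)^{m-j}}\le\bigg[\Big(\frac{a+h}{a}\Big)^a\Big(\frac{1-a-h}{1-a}\Big)^{1-a}\bigg]^m\le e^{-2mh^2},
\]
where the last step is Pinsker's inequality. Multiply by $\binom mja^j(1-a)^{m-j}$ and sum over $j\le k-1$.

(ii) The Beta density $F_k'$ is log-concave, so the non-negative function $F_k'\circ F_k^{-1}$ is concave. Therefore
\[
F_k'(a_k)\ge2F_k'(a)\min\{\sigma(A),1-\sigma(A)\}.
\]
The median of a Beta distribution with both parameters greater than $1$ lies between its mode and its mean \cite{GM}. Hence $F_k'(a)\ge F_k'(k/n)$ for $1<k<n-1$. For $k=1$ the same holds because $F_1'$ is non-increasing and $a=1-2^{-1/m}\le1/n$. The case $k=n-1$ is symmetric. Now
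\[
F_k'(k/n)=\frac{(n-1)!}{n^{n-2}}\cdot\frac{k^k}{k!}\cdot\frac{(n-k)^{n-k}}{(n-k)!}.
\]
The sequence $k^k/k!$ is log-convex, since its consecutive ratios $(1+1/k)^k$ increase. So the last expression is smallest for $k=n/2$, where it equals $F_{n/2}'(\frac12)=n2^{-n}\binom n{n/2}$. This number is the boundary measure of the half-space $\{x_1+\ldots+x_{n/2}\le\frac12\}$, whose measure is $\frac12$. The assertion follows from \eqref{isoper}.
\end{proof}

\end{document}
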